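# Manifold learning via quantum dynamics at the sampling limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Sarovar recover geodesics of a $\nu$-dimensional manifold from $N$ random samples by propagating coherent states on a graph. They prove an error of order $N^{-1/\gamma}$, with $\gamma\ge 19\nu/2+16$, for times below the injectivity radius. We lower the exponent to $\gamma=\nu$. If their density normalization is iterated and the generator is taken to be the logarithm of the Markov matrix, the error is $O((\log N/N)^{1/\nu})$, uniformly over initial conditions and over any bounded time interval. The result is deterministic: on any sufficiently dense point cloud, both the wavelength and the error can be a constant multiple of the covering radius. Neither can be improved. For the original propagators and $\nu\ge3$, we reach the same accuracy by combining finitely many measurements.

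---

Waves are a natural probe of shape. A short pulse travels along a geodesic, and the shorter its wavelength, the more precisely it marks that geodesic. Manifold learning has mostly relied on another physical process, diffusion, because a random walk is easy to define on a point cloud [1, 2]. Kumar and Sarovar [3] showed that the same random walk also supports wave dynamics. They apply the half-wave propagator of a graph Laplacian to a coherent state of wavelength $h$, and return the sample nearest to the mean position of the result.

Their main convergence theorem [3, Prop. 2] builds on work of Kumar [4]. For independent samples from a smooth density and times below the injectivity radius, it says that the output is within $O(h)$ of the geodesic with high probability, provided $h\gtrsim N^{-1/\gamma}$. The exponent $\gamma$ is at least $35$ for surfaces and grows quadratically with the dimension $\nu$. The samples themselves, however, cover the manifold to within $(\log N/N)^{1/\nu}$.

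In this paper we close this gap. There are three ingredients: (i) positive vertex weights that cancel the irregularity of the sample, (ii) a logarithmic generator, which allows a kernel wider than the wavelength, and (iii) an operator-norm comparison of the discrete and continuum propagators. The propagator is still built from pairwise Euclidean distances alone.

Section I gives the continuum background, and Section II gives the construction and our results. Section III compares exponents, and Section IV discusses related work. All proofs are in the Supplementary Information (SI).

## I. Waves and geodesics in the continuum

Let $\mathcal M\subset\mathbb R^n$ be a compact, connected, $C^\infty$ submanifold of dimension $\nu\ge1$ without boundary. It has induced metric $g$, distance $d_g$, volume element $dy$ and Laplace–Beltrami operator $\Delta\ge0$. The Hamiltonian flow $\Phi_t$ of $|\xi|_g$ moves points along unit-speed geodesics. We write $\mathrm{Op}_h(a)$ for the semiclassical quantization of an $h$-independent symbol $a\in S^0$ of order zero [6]. Waves of wavelength about $h$ form the space

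$$\mathcal E_h=\operatorname{ran}\,\mathbf 1_{[1/2,\,2]}(h\sqrt\Delta)\subset L^2(\mathcal M).$$

### A. Coherent states

Fix a family $\mathcal F$ of pairs $(x_0,\varphi)$, with $\varphi$ in a bounded subset of $C^\infty(\mathcal M;\mathbb C)$, such that for some fixed $c>0$

$$\varphi(x_0)=0,\qquad \operatorname{Im}\varphi\ge c\,d_g(x_0,\cdot)^2,\qquad \tfrac34\le|\xi_0|_g\le1,\quad \xi_0:=d\varphi(x_0).$$

The corresponding coherent state is $\psi=e^{i\varphi/h}$. Its classical trajectory is $\zeta_t=(x_t,\xi_t)=\Phi_t(x_0,\xi_0)$.

Constants $C,c>0$ may depend on $\mathcal M$, $\mathcal F$, the observable, and parameters declared fixed. They never depend on $h$, $t$, the dataset or the member of $\mathcal F$. The following is a standard form of Egorov's theorem [6, 7].

**Proposition 1.** *For small $h$ and $(x_0,\varphi)\in\mathcal F$, there is a unit vector $f\in\mathcal E_h$ with $f=\psi/\|\psi\|+O(h^\infty)$ uniformly on $\mathcal M$. For $a\in S^0$ and $t\in\mathbb R$, the state $f_t=e^{-it\sqrt\Delta}f$ satisfies*

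$$|\langle f_t,\mathrm{Op}_h(a)f_t\rangle-a(\zeta_t)|\le Ce^{C|t|}h .$$

### B. The role of the bandwidth

The graph will be built from the kernel

$$k(x,y)=e^{-|x-y|^2/2\epsilon},\qquad Z:=(2\pi\epsilon)^{\nu/2}.$$

On flat space, averaging against $k/Z$ is the operator $A=e^{-\epsilon\Delta/2}$. The usual generator $2(I-A)/\epsilon$ approximates $\Delta$ at wavelength $h$ only if $\epsilon\ll h^2$. Accordingly, [3, 4] take $\epsilon=h^{2+\alpha}$ with $\alpha\ge1$. The generator $-(2/\epsilon)\log A$ has no such restriction. We use it with

$$\epsilon=\kappa h^2\log(1/h),\qquad \kappa\in(0,\tfrac15]\ \text{fixed}.\tag{1}$$

This kernel is wide enough to suppress frequencies well above $1/h$ by a large power of $h$, while it damps $\mathcal E_h$ only by the factor $h^{2\kappa}$.

## II. Data-driven dynamics at the sampling limit

Let $V=\{v_1,\dots,v_N\}\subset\mathcal M$ be any dataset. Its covering radius is

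$$\rho=\max_{x\in\mathcal M}\min_i d_g(x,v_i).$$

We write $Rf=(f(v_i))_i$ for restriction to $V$.

### A. Propagator

Let $T_{ij}=k(v_i,v_j)$. Starting from $w^{(0)}=\mathbf 1$, iterate

$$w^{(s+1)}_i=w^{(s)}_i/(Tw^{(s)})_i.\tag{2}$$

The Markov matrices $T_{ij}w_j/(Tw)_i$ for $w=w^{(0)}$ and $w=w^{(1)}$ are those of [3], with normalization parameter $\lambda=0$ and $\lambda=1$ respectively. Further iteration minimizes the convex energy $E(w)=w^{\sf T}Tw-2\sum_i w_i$. We call $w\in(0,\infty)^N$ *balanced* if

$$E(w)\le\min_{w'\ge0}E(w')+h^{2\nu+12}.$$

**Proposition 2.** *We have $E(w^{(s)})-\min_{w'\ge0}E(w')\le 2N^2/s$. In particular, $w^{(s)}$ is balanced once $s\ge2N^2h^{-2\nu-12}$.*

Given balanced weights, from (2) or from any other solver, define

$$\breve A_{ij}=(1-\epsilon)\frac{T_{ij}w_j}{(Tw)_i}+\epsilon\,\delta_{ij},\qquad \breve H=\sqrt{-\tfrac2\epsilon\log\breve A},\qquad \breve U_t=e^{-it\breve H}.$$

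Give $\mathbb C^N$ the norm

$$\|u\|_\mu^2=\sum_i\mu_i|u_i|^2,\qquad \mu_i=Zw_i(Tw)_i .$$

The matrix $\breve A$ is stochastic and is self-adjoint for this norm. Since $T$ is positive semidefinite, the spectrum of $\breve A$ lies in $[\epsilon,1]$. Hence $\breve H\ge0$ and $\breve U_t$ is unitary.

**Theorem 1.** *There are $c_0=c_0(\nu,\kappa)>0$ and $h_0,C>0$ with the following property. Suppose that $h\le h_0$, that $\rho\le c_0h$, that $\epsilon$ is given by (1), and that $w$ is balanced. Then for every unit vector $f\in\mathcal E_h$ and every $t\in\mathbb R$,*

$$\big|\|Rf\|_\mu^2-1\big|\le C\epsilon,\qquad \big\|\breve U_tRf-Re^{-it\sqrt\Delta}f\big\|_\mu\le C|t|\,h^{1-2\kappa}\log(1/h).$$

### B. Initial states

We keep the initial states of [3]. In extrinsic coordinates their phases are

$$\varphi(y)=p\cdot(y-x_0)+\tfrac i2|y-x_0|^2,\qquad |p|=1,$$

and $\xi_0$ is the tangential part of $p$. All such phases with $|\xi_0|_g\ge3/4$ form one admissible family $\mathcal F$.

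This family includes the choice $x_0=v_i$, $p=(v_j-v_i)/|v_j-v_i|$ for any sufficiently close pair of samples. The direction of $\xi_0$ then differs by $O(|v_j-v_i|^2)$ from that of the geodesic joining the pair. Our bounds are uniform over $\mathcal F$, so the initial state may depend on the data.

### C. Measurements

Let $u_t=\breve U_tR\psi$, and define

$$\bar v_t=\frac{\sum_i\mu_i|u_{t,i}|^2v_i}{\sum_i\mu_i|u_{t,i}|^2},\qquad \breve x_t\in\operatorname*{argmin}_{v\in V}|v-\bar v_t| .$$

The factor $Z$ cancels in this ratio. To treat phase-space observables, let $R^*:\mathbb C^N\to\mathcal E_h$ be the adjoint of $R|_{\mathcal E_h}$. Our main result is the following.

**Theorem 2.** *Under the hypotheses of Theorem 1, for all $(x_0,\varphi)\in\mathcal F$ and all $t\in\mathbb R$,*

$$d_g(\breve x_t,x_t)\le Ce^{C|t|}h.\tag{3}$$

*Moreover, for each $a\in S^0$,*

$$\left|\frac{\langle R^*u_t,\mathrm{Op}_h(a)R^*u_t\rangle}{\|u_t\|_\mu^2}-a(\zeta_t)\right|\le Ce^{C|t|}h.\tag{4}$$

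These bounds hold beyond cut points and conjugate points, and they tend to zero for $|t|\le c\log(1/h)$. Estimate (4) is a finite-sample version of the continuum correspondence in [3, Thm. 2].

### D. Choice of parameters and optimality

The smallest wavelength allowed above is $h=\rho/c_0$. The next proposition shows that this is the correct scale. Its part (c) is classical [10].

**Proposition 3.**

*(a) Fix $x_0\in\mathcal M$. Any rule that estimates $x_t$ by a point of $V$ has error at least $\rho$ for some direction and some $t\in[0,\operatorname{diam}\mathcal M]$.*

*(b) Let $h$ be small. If some weights $\mu_i\ge0$ satisfy $\frac12\le\|Rf\|^2_\mu\le2$ for all unit $f\in\mathcal E_h$, then $\rho\le Ch$.*

*(c) For independent samples from any distribution on $\mathcal M$, we have $\rho\ge c(\log N/N)^{1/\nu}$ with probability tending to one. If the distribution has a density with a fixed positive lower bound, then $\Pr[\rho>r]\le Cr^{-\nu}e^{-cNr^\nu}$ for small $r$.*

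Theorem 2 and Proposition 3 give the optimal form of [3, Prop. 2].

**Corollary.** *Let the samples be independent, from a fixed measurable density that is bounded below by a positive constant. Take $h=C_1(\log N/N)^{1/\nu}$ with $C_1$ fixed and sufficiently large. For large $N$, with probability at least $1-N^{-2}$,*

$$d_g(\breve x_t,x_t)\le Ce^{C|t|}\Big(\frac{\log N}{N}\Big)^{1/\nu}$$

*simultaneously for all initial states in $\mathcal F$ and all $t$. No estimator with values in $V$ has a smaller order of error uniformly over directions and over $|t|\le\operatorname{diam}\mathcal M$.*

The exponent is also optimal for a single prescribed geodesic and time. For a bounded density, the probability that some sample lies within $r$ of $x_t$ is at most $CNr^\nu$.

### E. The original propagator

One can also leave the matrices of [3] unchanged and alter only the measurement. In this subsection, $\epsilon=h^3$ and $\lambda\in[0,1]$ is fixed. Put

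$$\breve L_{ij}=\frac2\epsilon\Big(\delta_{ij}-\frac{T_{ij}w_j}{(Tw)_i}\Big),\qquad w_j=(T\mathbf 1)_j^{-\lambda}.$$

This is the graph Laplacian of [3], with the prefactor that gives unit speed for our kernel. Let $\bar v_t(h)=\sum_i|u_i|^2v_i/\sum_i|u_i|^2$ be the unweighted mean position of $u=e^{-it\sqrt{\breve L}}R\psi$. We apply Richardson extrapolation in $h$.

**Theorem 3.** *Let the samples be independent, from a fixed smooth positive density. Fix $t_0>0$ and an integer $K\ge1$, and set*

$$\gamma_K=2+\frac{10\nu+6}{K},\qquad h_N=\Big(\frac{\log N}N\Big)^{1/(K\gamma_K)},\qquad \hat v_t=\sum_{j=1}^K(-1)^{j-1}\binom Kj\bar v_t(jh_N).$$

*For large $N$, with probability at least $1-N^{-2}$,*

$$|\hat v_t-x_t|\le C(\log N/N)^{1/\gamma_K}$$

*for all initial states in $\mathcal F$ and all $|t|\le t_0$. If $\nu\ge3$ and $K=36$, the sample nearest to $\hat v_t$ has the optimal error $O((\log N/N)^{1/\nu})$, with probability at least $1-2N^{-2}$.*

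## III. Illustration

The table lists the exponent $\gamma$ for which $N\gtrsim\delta^{-\gamma}$ samples, up to a logarithm, guarantee a sample-valued output with error $O(\delta)$. For earlier work we use the most favorable parameters. Here $\eta>0$ is arbitrary.

| Result | $\nu=2$ | $\nu=3$ | $\nu=10$ |
|---|---|---|---|
| Kumar and Sarovar [3], data-driven states | 35 | 44.5 | 225 |
| Kumar [4], exact coherent states | 35 | 44.5 | 111 |
| Theorem 3, original propagator | $2+\eta$ | 3 | 10 |
| Theorem 2 | 2 | 3 | 10 |
| Lower bound | 2 | 3 | 10 |

## IV. Discussion and related work

The use of coherent states on data graphs, and of their mean position as an estimator, is due to Kumar and Sarovar [3–5]. Most other convergence results for graph Laplacians concern a fixed number of eigenpairs [12, 13] or the heat semigroup [14]. Theorem 1 concerns a spectral band whose dimension, for random samples, is of order $N/\log N$.

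Several of our tools have a history. Iteration (2) is the image space reconstruction algorithm [8], and Proposition 2 follows Eggermont's entropy method [9]. Up to normalization, the minimizer of $E$ is a maximum diversity distribution [19]. Energy-minimizing quadrature weights on manifolds are studied in [17, 18]. Lemma 2 below is the classical argument for positive quadrature on scattered points [16]. Logarithms of Markov eigenvalues are used in [15], and the comparison of $k$ with the heat kernel appears in [14].

Physically, balanced weights make the sample nearly uniform at all frequencies that could scatter the wave. The same mechanism makes hyperuniform materials transparent [20].

Our optimality statements concern outputs in $V$, as in [3], and the wavelengths that $V$ can represent. Methods that reconstruct the manifold between the samples can estimate distances more accurately than $\rho$ [21, 22], and we do not improve on their rates. Like [3], we assume noiseless data on a smooth manifold. The iteration count in Proposition 2 is polynomial in $N$ but large, and we have not tested the method numerically. It would be useful to know how much noise, and how coarse a balancing, Theorem 2 tolerates.

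# Supplementary Information

## I. Notation and standard facts

Write $\mathcal Kf(x)=Z^{-1}\int k(x,y)f(y)\,dy$. Under (1), we take $h$ small enough that $h^2\le\epsilon\le h$.

Fix a finite atlas of *graph charts*. After a rigid motion, each has the form $\iota(y)=(y,\Gamma(y))$ on a ball $\Omega\subset\mathbb R^\nu$ of radius less than one. Here $\Gamma\in C_c^\infty(\mathbb R^\nu;\mathbb R^{n-\nu})$ and $\|D\Gamma\|\le\frac12$ on $\Omega$. In these coordinates, $I\le g\le\frac54I$.

We use three standard facts.

**(F1)** For $x,y\in\mathcal M$, we have $c\,d_g\le|x-y|\le d_g$ and $d_g^2-|x-y|^2\le Cd_g^4$.

**(F2)** Uniformly on $\mathcal M\times\mathcal M$, the kernel of $e^{-\epsilon\Delta/2}$ is [23, Ch. 3]

$$p_\epsilon=Z^{-1}e^{-d_g^2/2\epsilon}\big(1+O(d_g^2+\epsilon)\big)+O(\epsilon).$$

**(F3)** For $\theta\in C_c^\infty(\mathbb R)$, the operator $\theta(h^2\Delta)$ is a semiclassical pseudodifferential operator of order $-\infty$. Its principal symbol is $\theta(|\xi|_g^2)$, and it is microlocally $O(h^\infty)$ off the support of this symbol [6, Ch. 14].

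## II. Theoretical proofs

### A. Proof of Proposition 1

By nonstationary phase, $\psi$ is microlocally $O(h^\infty)$ away from $\zeta_0$. Choose $\theta\in C_c^\infty(\frac14,4)$ equal to one near $[\frac9{16},1]$. By (F3), we may take $f$ to be the normalization of $\theta(h^2\Delta)\psi$.

First let $t=0$. In a chart centered at $x_0$, rescale unitarily by $y=\sqrt h\,z$ and remove the factor $e^{i\xi_0\cdot y/h}$. The normalized state becomes $G+\sqrt h\,G_h$, where $G$ is a centered complex Gaussian and $G_h$ is bounded in Schwartz space. By Taylor's formula, $\mathrm{Op}_h(a)-a(\zeta_0)$ becomes

$$\sqrt h\,\ell(z,D_z)+h\,r_h(z,D_z),$$

where $\ell$ is linear, and $r_h$ and its derivatives grow at most quadratically. Parity gives $\langle G,\ell(z,D_z)G\rangle=0$. The expectation is therefore $a(\zeta_0)+O(h)$, with a constant controlled by finitely many seminorms of $a$.

For general $t$, choose $\chi\in C_c^\infty(\frac1{16},16)$ equal to one on $[\frac14,4]$. Since $f_t=\chi(h^2\Delta)f_t$, we may replace $a$ by $a\chi(|\xi|_g^2)$ at a cost of $O(h)$. Let $Q=\vartheta(h^2\Delta)$, where $\vartheta\in C_c^\infty(0,\infty)$ is real and equals the square root on $[\frac1{16},16]$. Then $f_t=e^{-itQ/h}f$.

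The symbols $a_s=a\circ\Phi_s$ are supported in a fixed compact set, and $\|a_s\|_{C^r}\le C_re^{C_r|s|}$. The commutator formula gives, in operator norm,

$$\tfrac ih[Q,\mathrm{Op}_h(a_s)]=\mathrm{Op}_h(\partial_sa_s)+O(he^{C|s|}).$$

Thus $\langle f_s,\mathrm{Op}_h(a_{t-s})f_s\rangle$ has derivative $O(he^{C|t|})$ for $s$ between $0$ and $t$. Integrate in $s$ and apply the case $t=0$ to $a_t$. ∎

### B. Proof of Proposition 2

On the nonnegative orthant, $E(w)\ge|w|^2-2\sum_i w_i$, so a minimizer $w^*$ exists. The optimality conditions are

$$(Tw^*)_i\ge1,\quad\text{with equality if }w_i^*>0.\tag{5}$$

Hence $w_i^*\le1$ and $w^{*\sf T}Tw^*=\sum_i w_i^*=-E(w^*)$. For $w\ge0$, they also give

$$(w-w^*)^{\sf T}T(w-w^*)\le E(w)-E(w^*).\tag{6}$$

Let $w>0$, and let $w^+$ be its update under (2). From $2z_iz_j\le z_i^2w_j/w_i+z_j^2w_i/w_j$ we obtain

$$z^{\sf T}Tz\le\sum_i z_i^2/w_i^+ .$$

For $z=w^+-w$ we have $(Tw)_i-1=-z_i/w_i^+$, so $E(w^+)-E(w)\le-\sum_i z_i^2/w_i^+\le0$. Taking $z=w^+$ instead gives $E(w^+)\le-w^{+\sf T}Tw^+$.

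Define

$$\mathcal D(w)=w^{\sf T}Tw^*+\sum_iw_i^*\big(\log(w_i^*/w_i)-1\big).$$

By (5), $\mathcal D(w)\ge\sum_i[w_i-w_i^*+w_i^*\log(w_i^*/w_i)]\ge0$. Also $\mathcal D(\mathbf 1)\le N^2$. Using $\log s\le s-1$ and then $T\succeq0$,

$$\begin{aligned}\mathcal D(w)-\mathcal D(w^+)&=(w-w^+)^{\sf T}Tw^*-\sum_i w_i^*\log(Tw)_i\\&\ge w^{*\sf T}Tw^*-w^{+\sf T}Tw^*\\&\ge\tfrac12\big(w^{*\sf T}Tw^*-w^{+\sf T}Tw^+\big)\ \ge\ \tfrac12\big(E(w^+)-E(w^*)\big).\end{aligned}$$

Sum over the first $s$ steps and use that $E$ decreases along the iteration. ∎

### C. Balanced weights as a quadrature rule

**Lemma 1.** *Fix an integer $J\ge1$.*

*(a) There are real differential operators $D_j$ of order at most $2j$ such that, uniformly on $\mathcal M$,*

$$\mathcal Kf=\sum_{j<J}\epsilon^jD_jf+O(\epsilon^J\|f\|_{C^{2J}}).$$

*Here $D_0=I$, and $D_1+\frac12\Delta$ has order at most one.*

*(b) Let $\beta$ range over a bounded subset of $C_c^\infty(\Omega)$. For $x\in\mathcal M$, the Fourier transform of $\beta(y)k(x,\iota(y))$ is bounded in modulus by*

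$$C\epsilon^{\nu/2}\Big(e^{-\epsilon|\xi|^2/4}+\epsilon^J(1+\sqrt\epsilon|\xi|)^{-\nu-1}\Big).$$

*Proof.* If $x\notin\iota(\Omega)$, then $k(x,\iota(\cdot))$ and all its derivatives are $O(\epsilon^\infty)$ on $\operatorname{supp}\beta$. Otherwise write $x=\iota(y_0)$, $\tau=\sqrt\epsilon$ and $y=y_0+\tau z$. The function becomes

$$S_\tau(z)=\beta(y_0+\tau z)\exp\Big(-\tfrac12\Big|\int_0^1D\iota(y_0+s\tau z)z\,ds\Big|^2\Big).$$

The exponent is at most $-|z|^2/2$. Hence $\tau\mapsto S_\tau$ is smooth from $[-1,1]$ into Schwartz space, uniformly in $y_0$. Its Taylor coefficients at $\tau=0$ are polynomials times $e^{-g_{y_0}(z,z)/2}$. Since $g\le\frac54I$, their Fourier transforms are $O(e^{-|\xi|^2/4})$. Taylor expansion with remainder of order $\tau^{2J}$, followed by rescaling, proves (b).

For (a), use a partition of unity $\{\chi\}$, take $\beta=((\chi f)\circ\iota)\sqrt{\det g}$, and integrate the same expansion in $z$. The coefficient of $\tau^l$ involves at most $l$ derivatives of $f$, and the remainder involves at most $2J$. Odd terms integrate to zero because $S_{-\tau}(-z)=S_\tau(z)$. The zeroth and second Gaussian moments give $D_0$ and the principal part of $D_1$. ∎

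**Lemma 2.** *There is $c_\nu>0$ with the following property. Let $P$ be a real trigonometric polynomial on $(\mathbb R/2\pi\mathbb Z)^\nu$ with frequencies $|\xi|\le\Lambda$. Suppose that $r\Lambda\le c_\nu$, and that every point is within distance $r$ of a point where $P\ge0$. Then $\int P\ge0$.*

*Proof.* Choose a Schwartz function $\theta$ with $\hat\theta=1$ on the unit ball, and put $\theta_\Lambda=\Lambda^\nu\theta(\Lambda\,\cdot)$. Then $P=P*\theta_\Lambda$. The negative part of $P$ satisfies

$$P_-(y)\le\sup_{|z|\le r}|P(y+z)-P(y)|\le(|P|*\omega)(y),$$

where $\omega(y)=\sup_{|z|\le r}|\theta_\Lambda(y+z)-\theta_\Lambda(y)|$. For small $c_\nu$, we have $\|\omega\|_{L^1(\mathbb R^\nu)}\le Cr\Lambda\le\frac12$. Therefore $\int P=\int|P|-2\int P_-\ge0$. ∎

Now fix

$$J=3\nu+12,\qquad \Lambda=\frac{4\sqrt{J/\kappa}}h,\qquad c_0=\frac{c_\nu}{4\sqrt{J/\kappa}},$$

and assume the hypotheses of Theorem 1. Then $\rho\Lambda\le c_\nu$ and $e^{-\epsilon\Lambda^2/8}=h^{2J}\le\epsilon^J$.

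Put $m=\sum_{j<J}\epsilon^jm_j$, where $m_0=1$ and $m_j=-\sum_{l=1}^jD_lm_{j-l}$. By Lemma 1(a),

$$m=1+O(\epsilon)\ \text{ in }C^\infty,\qquad \mathcal Km=1+O(\epsilon^J)\ \text{ uniformly}.\tag{7}$$

Define a signed measure and its energy seminorm by

$$\sigma=\sum_iw_i\delta_{v_i}-Z^{-1}m\,dy,\qquad \|\sigma\|_k^2=\iint k\,d\sigma\,d\sigma .$$

**Lemma 3.** $\|\sigma\|_k\le Ch^{\nu+6}$.

*Proof.* Define $\sigma^*$ in the same way from $w^*$. By (6), $\|\sigma-\sigma^*\|_k\le h^{\nu+6}$, so it suffices to bound $\|\sigma^*\|_k$.

Let $W=\sum_i w_i^*$ and $q^*=\sum_i w_i^*k(v_i,\cdot)$. By (5) and (7),

$$\begin{aligned}\|\sigma^*\|_k^2&=W-2\sum_i w_i^*\mathcal Km(v_i)+Z^{-1}\int m\,\mathcal Km\\&=Z^{-1}\int m-W+O\big(\epsilon^J(W+Z^{-1})\big).\end{aligned}$$

The left side is nonnegative, so $W\le CZ^{-1}$. We also have $Z^{-1}\int q^*m=\sum_i w_i^*\mathcal Km(v_i)=W+O(\epsilon^JW)$. Hence

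$$\|\sigma^*\|_k^2=-Z^{-1}\int(q^*-1)m+O(\epsilon^JZ^{-1}).\tag{8}$$

By (5), $q^*-1\ge0$ on $V$. We show that this forces the integral in (8) to be almost nonnegative.

For each member $\chi$ of a nonnegative partition of unity, put

$$\beta=((\chi m)\circ\iota)\sqrt{\det g}\ge0,\qquad F=\beta\cdot(q^*\circ\iota-1),$$

and regard $F$ as a function on the torus. Every point $y$ is within distance $\rho$ of a point where $F\ge0$. Indeed, if $y\notin\operatorname{supp}\beta$, then $F(y)=0$. Otherwise some sample lies within $\rho$ of $\iota(y)$. For small $h$ this sample lies in the chart, and $\iota^{-1}$ is $1$-Lipschitz.

Let $\eta$ be the sum of the moduli of the Fourier coefficients of $F$ with $|\xi|>\Lambda$. Summing Lemma 1(b) over $\mathbb Z^\nu$ gives

$$\eta\le CW\big(e^{-\epsilon\Lambda^2/8}+\epsilon^J\big)+C\Lambda^{-2J}\le CZ^{-1}\epsilon^J .$$

Let $P$ be the Fourier truncation of $F$ to $|\xi|\le\Lambda$, plus the constant $\eta$. Then $P\ge F$, so Lemma 2 gives $\int P\ge0$. This means that $\int F\ge-(2\pi)^\nu\eta$.

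Summing over the partition and using (8), we get $\|\sigma^*\|_k^2\le C\epsilon^{J-\nu}\le Ch^{2\nu+12}$. ∎

**Lemma 4.** *For all $x,\xi\in\mathbb R^n$,*

$$\Big|\int k(x,y)e^{i\xi\cdot y}\,d\sigma(y)\Big|\le e^{\epsilon|\xi|^2/2}\|\sigma\|_k .$$

*Proof.* Translate so that $x=0$. For a multi-index $\alpha$, set $M_\alpha=\int y^\alpha e^{-|y|^2/2\epsilon}d\sigma$. Expanding $e^{y\cdot y'/\epsilon}$ gives

$$\|\sigma\|_k^2=\sum_\alpha \frac{M_\alpha^2}{\alpha!\,\epsilon^{|\alpha|}}.$$

The integral in the statement equals $\sum_\alpha(i\xi)^\alpha M_\alpha/\alpha!$. Apply Cauchy–Schwarz, using $\sum_\alpha\xi^{2\alpha}\epsilon^{|\alpha|}/\alpha!=e^{\epsilon|\xi|^2}$. ∎

Taking $\xi=0$, we find that uniformly on $\mathcal M$,

$$q(x):=\sum_jw_jk(x,v_j)=\mathcal Km(x)+O(h^{\nu+6})=1+O(h^{\nu+6}).\tag{9}$$

Thus every ball of radius $\sqrt\epsilon$ has $w$-mass at most $C$. A ball of radius $l\sqrt\epsilon$, $l\ge1$, is covered by $Cl^\nu$ such balls. For every fixed $c>0$, it follows that

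$$\sum_iw_i\le CZ^{-1},\qquad\sum_i\mu_i\le C,\qquad \sup_y\sum_i\mu_iZ^{-1}e^{-c\,d_g(v_i,y)^2/\epsilon}\le C.\tag{10}$$

**Lemma 5.** *Fix $b\in C^\infty(\mathcal M)$, and let $f\in\mathcal E_h$ be a unit vector. Then $\|f\|_\infty\le Ch^{-\nu/2}$. For $F=f$ and for $F=b|f|^2$,*

$$\sup_{x\in\mathcal M}\Big|\sum_jw_jk(x,v_j)F(v_j)-\mathcal K(mF)(x)\Big|\le Ch^2.\tag{11}$$

*Moreover,*

$$\sum_i\mu_ib(v_i)|f(v_i)|^2=\int b|f|^2\,dy+O(\epsilon).\tag{12}$$

*Proof.* There are $r_0>0$ and finitely many cutoffs $\chi$, each supported in a graph chart, such that on each set $\mathcal M\cap B(x,r_0)$, $x\in\mathcal M$, one of them equals one.

We have $f=\theta(h^2\Delta)f$ for a fixed $\theta\in C_c^\infty(0,\frac{25}4)$. In a graph chart, $|\xi|_g\le\frac52$ implies $|\xi|<2.8$. By (F3), the Fourier transforms of $\chi f$ and $\chi bf$ therefore have $L^1$ norm $O(h^\infty)$ on $\{|\xi|>3/h\}$. On $\{|\xi|\le3/h\}$ their $L^1$ norms are $O(h^{-\nu/2})$, by Cauchy–Schwarz and Plancherel. This gives the bound on $\|f\|_\infty$.

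The chart coordinates are orthogonal projections. A plane wave in the chart is thus the restriction of an ambient plane wave with the same $|\xi|$. Multiplying the two expansions when $F=b|f|^2$, we obtain $F=\tilde F+O(h^\infty)$ on $\mathcal M\cap B(x,r_0)$, where

$$\tilde F(y)=\int_{\xi\in\mathbb R^n,\ |\xi|\le6/h}e^{i\xi\cdot y}\,d\omega(\xi)$$

and $\omega$ is a complex measure of total variation $O(h^{-\nu})$.

Outside this ball, $k(x,\cdot)=O(h^\infty)$, while $F$ and $\tilde F$ are $O(h^{-\nu})$. The total variation of $\sigma$ is $O(Z^{-1})$. By Lemmas 3 and 4,

$$\Big|\int k(x,\cdot)F\,d\sigma\Big|\le Ch^{-\nu}e^{18\epsilon/h^2}h^{\nu+6}+O(h^\infty)\le Ch^{6-18\kappa}\le Ch^2 .$$

This is (11).

Now let $F=b|f|^2$. By (9), $\mu_i=w_i\int k(x,v_i)m(x)\,dx+O(Zw_ih^{\nu+6})$. Using (10), (11) and the symmetry of $\mathcal K$,

$$\sum_i\mu_iF(v_i)=\int m\,\mathcal K(mF)+O(h^2)=\int F\,m\,\mathcal Km+O(h^2).$$

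Since $\|F\|_{L^1}\le C$, (12) follows from (7). ∎

### D. Proof of Theorem 1

The first assertion is (12) with $b=1$. In the rest of the proof, $R$ acts on $\mathcal E_h$, and operator norms are taken from $\mathcal E_h$ to $(\mathbb C^N,\|\cdot\|_\mu)$. Let $B=e^{-\epsilon\Delta/2}|_{\mathcal E_h}$. By (1), $B\ge h^{2\kappa}$.

*Step 1: the Markov matrix.* For a unit vector $f\in\mathcal E_h$, (9) and Lemma 5 give

$$\frac{\sum_jT_{ij}w_jf(v_j)}{(Tw)_i}=\mathcal K(mf)(v_i)+O(h^2).$$

By (F1), $0\le k-e^{-d_g^2/2\epsilon}\le Ck\,d_g^4/\epsilon$. Together with (F2) and (7), this yields

$$|Z^{-1}k(x,y)m(y)-p_\epsilon(x,y)|\le C\epsilon\big(Z^{-1}e^{-c\,d_g(x,y)^2/\epsilon}+1\big).$$

The integral of the right side in $y$ is $O(\epsilon)$. By (10), so is its $\mu$-weighted sum over $x\in V$. Schur's test gives $\|R\mathcal K(mf)-RBf\|_\mu\le C\epsilon$. The terms proportional to $\epsilon$ in the definition of $\breve A$ contribute another $O(\epsilon)$. Hence

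$$\|\breve AR-RB\|\le C\epsilon .$$

*Step 2: the logarithm.* The formula $\log a=\int_0^\infty[(1+s)^{-1}-(a+s)^{-1}]\,ds$ gives

$$(\log\breve A)R-R\log B=\int_0^\infty(\breve A+s)^{-1}(\breve AR-RB)(B+s)^{-1}\,ds .$$

Multiply by $-2/\epsilon$. Since $\breve A\ge\epsilon$ and $B\ge h^{2\kappa}$,

$$\|\breve H^2R-R\Delta\|\le C\int_0^\infty\frac{ds}{(\epsilon+s)(h^{2\kappa}+s)}\le Ch^{-2\kappa}\log(1/h).$$

*Step 3: the square root.* The operator $Y=\breve HR-R\sqrt\Delta$ satisfies $\breve HY+Y\sqrt\Delta=\breve H^2R-R\Delta$. Since $\breve H\ge0$ and $\sqrt\Delta\ge1/(2h)$ on $\mathcal E_h$,

$$Y=\int_0^\infty e^{-s\breve H}(\breve H^2R-R\Delta)e^{-s\sqrt\Delta}\,ds,\qquad \|Y\|\le Ch^{1-2\kappa}\log(1/h).$$

Finally, Duhamel's formula reads

$$\breve U_tR-Re^{-it\sqrt\Delta}=-i\int_0^t\breve U_{t-s}\,Y\,e^{-is\sqrt\Delta}\,ds .$$

Both propagators are unitary, so the right side has norm at most $|t|\,\|Y\|$. ∎

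### E. Proof of Theorem 2

Normalize $\psi$ in $L^2(\mathcal M)$, which changes neither (3) nor (4), and take $f$ from Proposition 1. Since $1-2\kappa>\frac12$, Theorem 1 gives

$$u_t=Rf_t+e_t,\qquad\|e_t\|_\mu\le C(1+|t|)\sqrt h,\qquad\|u_t\|_\mu^2=1+O(\epsilon).$$

Apply (12) and Proposition 1 to the functions $1,y_1,\dots,y_n$ and $|y|^2$. Taking linear combinations gives

$$\Big|\sum_i\mu_i(v_i-x_t)|f_t(v_i)|^2\Big|+\sum_i\mu_i|v_i-x_t|^2|f_t(v_i)|^2\le Ce^{C|t|}h.\tag{13}$$

Expand $\sum_i\mu_i(v_i-x_t)|f_t(v_i)+e_{t,i}|^2$. The main term is bounded by (13). By Cauchy–Schwarz and (13), the cross term is at most $C(e^{C|t|}h)^{1/2}\|e_t\|_\mu$. The last term is $O(\|e_t\|_\mu^2)$. Therefore $|\bar v_t-x_t|\le Ce^{C|t|}h$.

Some sample lies within $\rho$ of $x_t$, so $|\breve x_t-x_t|\le2|\bar v_t-x_t|+\rho$. Now (F1) gives (3).

For (4), Theorem 1 gives $R^*R=I+O(\epsilon)$ on $\mathcal E_h$. Hence $R^*u_t=f_t+O((1+|t|)\sqrt h)$. Also $(I-RR^*)Rf_t=O(\epsilon)$, so

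$$\|u_t\|_\mu^2-\|R^*u_t\|^2=O(\epsilon+\|e_t\|_\mu^2).$$

Put $X=\mathrm{Op}_h(a)-a(\zeta_t)$. The composition formula and Proposition 1, applied to $a$, $\bar a$ and $|a|^2$, give

$$|\langle f_t,Xf_t\rangle|+\|Xf_t\|^2+\|X^*f_t\|^2\le Ce^{C|t|}h .$$

Expanding as before, we get $\langle R^*u_t,XR^*u_t\rangle=O(e^{C|t|}h)$, and (4) follows. ∎

### F. Proof of Proposition 3

(a) A point at distance $\rho$ from $V$ is reached from $x_0$ by a geodesic of length at most $\operatorname{diam}\mathcal M$.

(b) Fix a nonzero $\theta\ge0$ in $C_c^\infty(\frac14,4)$. Let $f_z\in\mathcal E_h$ be $h^{\nu/2}$ times the kernel of $\theta(h^2\Delta)$, with one argument fixed at $z$. By (F3) and integration by parts,

$$f_z(z)\asymp h^{-\nu/2},\qquad\|f_z\|\asymp1,\qquad|f_z|+h|\nabla f_z|\le Ch^{-\nu/2}\big(1+d_g(z,\cdot)/h\big)^{-\nu}.$$

Thus $|f_z|^2\ge ch^{-\nu}$ on a ball of radius $ch$ about $z$. The assumed upper bound shows that every such ball has $\mu$-mass at most $Ch^\nu$. Every ball of radius $r\ge h$ therefore has $\mu$-mass at most $Cr^\nu$.

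Suppose $\rho\ge h$, and take $z$ at distance $\rho$ from $V$. Summing over dyadic annuli gives $\|Rf_z\|_\mu^2\le C(h/\rho)^\nu$. The assumed lower bound forces $\rho\le Ch$.

(c) Let $M=\lceil4N/\log N\rceil$, and choose $2M$ disjoint balls of radius $cM^{-1/\nu}$. At least $M$ of them have probability at most $1/M$. Each of these is empty with probability at least $e^{-2N/M}\ge N^{-1/2}$. Occupancy counts are negatively associated [24], so all $M$ balls are occupied with probability at most $(1-N^{-1/2})^M$, which tends to zero.

For the upper bound, cover $\mathcal M$ by $Cr^{-\nu}$ balls of radius $r/2$. If $\rho>r$, one of them is empty. Each is empty with probability at most $e^{-cNr^\nu}$. ∎

### G. Proof of Theorem 3

Let $\mathsf p$ be the density. In this proof, $h\in[h_N,Kh_N]$, $\epsilon=h^3$, $J=K+\nu+2$, and

$$\delta=(\log N/N)^{1/2}=h_N^{K+5\nu+3}.$$

*Step 1: consistency.* Point masses are uniformly bounded in the Hilbert space $H^{-\nu}(\mathcal M)$. The empirical measure therefore has expected distance $O(N^{-1/2})$ from $\mathsf p\,dy$ in that space. By the bounded differences inequality, with probability at least $1-N^{-2}$,

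$$\Big|\frac1N\sum_iF(v_i)-\int F\,\mathsf p\,dy\Big|\le C\delta\|F\|_{C^\nu}\quad\text{for all }F\in C^\nu(\mathcal M).\tag{14}$$

We work on this event.

Let $q_\epsilon=\mathcal K\mathsf p$. Then $q_\epsilon\asymp1$, and derivatives of order $l$ of $q_\epsilon$ and of $k(x,\cdot)$ are $O(\epsilon^{-l/2})$. By (14), $(T\mathbf 1)_j/(NZ)=q_\epsilon(v_j)+O(\delta\epsilon^{-\nu})$, and $\delta\epsilon^{-\nu}\to0$. A second application of (14) gives

$$\frac{\sum_jT_{ij}w_jF(v_j)}{(Tw)_i}=\frac{\mathcal K(\mathsf pq_\epsilon^{-\lambda}F)}{\mathcal K(\mathsf pq_\epsilon^{-\lambda})}(v_i)+O(\delta\epsilon^{-\nu}\|F\|_{C^\nu}).$$

Apply Lemma 1(a) first to $q_\epsilon$, and then to the numerator and denominator. Entrywise, we obtain

$$\breve LRF=R\sum_{j<J}\epsilon^jG_jF+O\big(\epsilon^J\|F\|_{C^{2J+2}}+\delta\epsilon^{-\nu-1}\|F\|_{C^\nu}\big).\tag{15}$$

Here $G_j$ is a fixed differential operator of order at most $2j+2$, and $G_0-\Delta$ has order at most one.

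The matrix $\breve L$ is self-adjoint and nonnegative for the weights $w_i(Tw)_i$, whose ratios are bounded. Normalize these weights to sum to one. The resulting Hilbert norm, used in Step 3, is uniformly equivalent to the root mean square.

*Step 2: a Gaussian beam.* We use the classical construction of a beam phase [11]. For $|t|\le t_0$ there is a smooth $\phi(t,y)$, defined near the ray $y=x_t$, with

$$\phi(t,x_t)=0,\quad d_y\phi(t,x_t)=\xi_t,\quad\partial_t\phi(t,x_t)=-|\xi_0|_g,\quad\operatorname{Im}\phi\ge c\,d_g(y,x_t)^2 .$$

To any prescribed finite order, $\phi(0,\cdot)$ agrees with $\varphi$ at $x_0$, and $X_0:=g^{-1}(d_y\phi,d_y\phi)-(\partial_t\phi)^2$ vanishes on the ray. The Taylor coefficients of $\phi$ solve ordinary differential equations with initial data in a compact set, so all bounds are uniform over $\mathcal F$.

Let

$$P=h^2\sum_{j<J}\epsilon^jG_j=\sum_{j<J}h^j\,(h^{2j+2}G_j).$$

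Then

$$e^{-i\phi/h}(h^2\partial_t^2+P)e^{i\phi/h}=X_0+\sum_{l\ge1}h^lX_l$$

is a finite sum with $h$-independent differential operators $X_l$. The operator $X_1$ is $2i(\partial_t\phi\,\partial_t-\nabla\phi\cdot\nabla)$ plus a function. Its vector field is nonzero and tangent along the ray. The transport equations

$$X_1a_l=-\sum_{j=2}^{l+1}X_ja_{l+1-j}$$

are therefore linear ordinary differential equations for the Taylor coefficients of $a_l$ along the ray. Solve them to high order for $l\le J$, with initial values $a_0=1$ and $a_l=0$ for $l\ge1$. In particular, $|a_0(t,x_t)|\ge c$.

Let $z=e^{i\phi/h}\sum_{l\le J}h^la_l$, cut off to a fixed tube about the ray in which $\operatorname{Re}\partial_t\phi\le-\frac12$. Since $d_g(y,x_t)^r|e^{i\phi/h}|=O(h^{r/2})$, we have uniformly

$$(h^2\partial_t^2+P)z=O(h^J),\qquad z(0)=\psi+O(h^J),\qquad\|z(t)\|_{C^r}\le C_rh^{-r}.$$

By (15), the vector $\mathbf z=Rz$ satisfies

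$$\ddot{\mathbf z}+\breve L\mathbf z=O(h^{J-2}+\delta h^{-4\nu-3})=O(\tau),\qquad\tau:=h^{K+\nu}.$$

*Step 3: the half-wave equation.* Put $S=\sqrt{\breve L}$ and $\mathbf r=\dot{\mathbf z}+iS\mathbf z$. Then $\dot{\mathbf r}-iS\mathbf r=O(\tau)$, so $e^{-itS}\mathbf r(t)=\mathbf r(0)+O(\tau)$. Choose $\chi\in C_c^\infty(-t_0,t_0)$ with integral one. Averaging against $\chi$ and integrating by parts gives

$$\mathbf r(0)=\int e^{-itS}(2\chi\dot{\mathbf z}+\dot\chi\mathbf z)\,dt+O(\tau).$$

Let $\mathbf I(\omega)$ be the same integral with $S$ replaced by a scalar $\omega\ge0$. By the spectral theorem, the integral above equals

$$-\int_0^\infty\mathbf 1_{[0,\omega]}(S)\,\mathbf I'(\omega)\,d\omega .$$

Each entry of $\mathbf I'(\omega)$ is an oscillatory integral with large parameter $\omega+1/h$. Its phase is a convex combination of $\phi$ and $-t$. This phase has nonnegative imaginary part, and its time derivative has real part at most $-\frac12$. Integration by parts gives $\mathbf I'(\omega)=O(h^{-1}(\omega+1/h)^{-l})$ for every $l$.

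Hence $\mathbf r(0)=O(\tau)$, and so $\mathbf r(t)=O(\tau)$. Duhamel's formula now gives

$$u=e^{-itS}R\psi=Rz(t)+O(\tau).$$

*Step 4: extrapolation.* Let $b$ be $1$ or a coordinate function. By Step 3, (14) and Laplace's method,

$$\frac1N\sum_ib(v_i)|u_i|^2=\int b|z|^2\mathsf p\,dy+O(\tau)=h^{\nu/2}\Big(\sum_{l<K}h^l\beta_l(b)+O(h^K)\Big).$$

The coefficients are bounded and independent of $h$. Moreover, $\beta_0(b)=b(x_t)\beta_0(1)$ and $\beta_0(1)\ge c$. Taking ratios,

$$\bar v_t(h)=x_t+\sum_{l=1}^{K-1}h^l\mathbf c_l(t)+O(h^K),$$

with $\mathbf c_l(t)$ independent of $h$.

The sum $\sum_{j=1}^K(-1)^{j-1}\binom Kjj^l$ equals one for $l=0$ and zero for $1\le l<K$. Hence $|\hat v_t-x_t|\le Ch_N^K$, which is the first claim.

By (F1), the sample nearest to $\hat v_t$ has error $O(h_N^K+\rho)$. Since $\gamma_{36}\le\nu$ for $\nu\ge3$, Proposition 3(c) completes the proof. ∎
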